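# The Minimax Regret of On-Line Gaussian Estimation with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of on-line Gaussian density estimation when both the mean and the covariance must be learned, a question raised by Takimoto and Warmuth and by Dasgupta and Hsu. In one dimension we find the exact minimax regret per trial among horizon-free strategies, and a strategy that attains it. In every dimension we find the minimax regret up to absolute constants. Our main strategy inflates the eigenvalues of the empirical second-moment matrix by a fixed scalar function. It has logarithmic regret against all Gaussians at once, with the optimal leading constant.

## 1 Introduction

In on-line Gaussian density estimation, a learner announces a mean $\mu_t$ and a covariance $\Sigma_t$, sees a point $x_t\in\mathbb R^d$ with $\|x_t\|\le r$, and pays its negative log-likelihood. The regret is the learner's total loss minus that of the best single Gaussian. To keep it finite, Dasgupta and Hsu (2007) add a hallucinated zeroth trial with variance $\tilde\sigma^2$. Apart from $d$ and the number of trials $T$, the game then depends only on
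$$\rho=\tilde\sigma^2/r^2 .$$

For $\rho\ge1$, they showed that the worst-case regret of follow-the-leader (FTL) lies between $\Omega(dT/\rho^2)$ and $O(dT/\rho+d\ln T)$. They left open the minimax strategy, which Takimoto and Warmuth (2000) had asked for after solving the fixed-covariance game.

We show that FTL needs a logarithmic correction. In a direction where the data have accumulated scatter $\kappa$, in suitable units, FTL predicts a variance of about $(\kappa+\text{const})/t$. The right prediction is $w(\kappa)/t$, where
$$w(\kappa+1)=w(\kappa)\,e^{1/w(\kappa)},\qquad\text{so that}\qquad w(\kappa)=\kappa+\tfrac12\ln\kappa+O(1).$$
We call this strategy *follow-the-inflated-leader* (FIL). Our results are as follows.

- For $d=1$ and every $\rho>0$, FIL attains the exact minimax regret per trial among strategies that are not told $T$. For $\rho=1$ this is $\frac12\ln(2/\ln 3)$.
- For every fixed $d$, the minimax regret per trial of such strategies is $(0.736\ldots+o(1))\,e^{-\rho/2}$ as $\rho\to\infty$. FIL attains it.
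- For all $d$, all $\rho\ge1$ and all large $T$, the minimax regret, even with $T$ known, is within absolute constant factors of
$$T\left(e^{-\rho/2}+d\,e^{-2\rho}\right).$$
- Without any zeroth trial, FIL has regret at most $(\frac12+r^2\,\mathrm{Tr}\,\Sigma^{-1})(\ln T+4)$ against every $(\mu,\Sigma)$ with $\|\mu\|\le r$. The coefficient of $r^2\,\mathrm{Tr}\,\Sigma^{-1}\ln T$ is optimal.

The optimal regret is thus exponentially small in $\rho$, while that of FTL is polynomially small. A sharp threshold follows. For fixed $d$ and $\tilde\sigma^2=\beta r^2\ln T$, the minimax regret is $\Theta(T^{1-\beta/2})$ if $\beta<2$ and at most logarithmic if $\beta\ge2$. FTL has regret $\Omega(T/\ln^2T)$ for every $\beta$.

### 1.1 Related Work

For a known covariance $\sigma^2I$, Azoury and Warmuth (2001) proved logarithmic bounds, and Takimoto and Warmuth (2000) found the minimax regret, which is asymptotic to $(r^2/2\sigma^2)\ln T$. Methods for curved losses (Hazan et al., 2006) give logarithmic regret over covariances once the parameters are confined to a known compact set. Our bounds hold uniformly as the covariance degenerates.

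One can also obtain logarithmic regret in exponential families by predicting with densities outside the family (Kotłowski et al., 2010; Kotłowski and Grünwald, 2011). The present game does not allow this. For predictions inside a one-parameter family, Grünwald and de Rooij (2005) and Grünwald and Kotłowski (2010) showed that the coefficient of $\ln T$ is governed by a ratio of variances. That effect also drives our Theorem 2. Their results fix the source and let $T$ grow, whereas our hard sources have variance of order $1/T$.

Several of our tools come from elsewhere. The reduction to zero-mean Gaussians in one more dimension is standard (Hosseini and Sra, 2015). The Golden–Thompson inequality entered on-line learning with Tsuda et al. (2005). Integrating it against a Laplace representation of a potential, as in Lemma 6, is a technique of Gong et al. (2025). Lemma 4 uses the classical Abel function of an iteration. Berg and Durán (2008) studied a similar moment representation for a different recursion.

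## 2 Minimax Univariate Gaussian Density Estimation

The one-dimensional game can be solved exactly, and it shows where the inflation comes from. We set up the notation for general $d$, since it is needed again in Section 3.

### 2.1 The Game

Regret is invariant under rescaling, so we take $r=1$ and $\tilde\sigma^2=\rho$. Writing $|\cdot|$ for the determinant, the losses are
$$2\ell_t(\mu,\Sigma)=(x_t-\mu)^\top\Sigma^{-1}(x_t-\mu)+\ln|\Sigma|\quad(t\ge1),$$
$$2\ell_0(\mu,\Sigma)=\mu^\top\Sigma^{-1}\mu+\rho\,\mathrm{Tr}\,\Sigma^{-1}+\ln|\Sigma| .$$
The regret is $R_T=\sum_{t=0}^T\ell_t(\mu_t,\Sigma_t)-\inf_{\mu,\Sigma}\sum_{t=0}^T\ell_t(\mu,\Sigma)$. Strategies are deterministic. We may assume that in trial zero they play the minimizer $(0,\rho I)$ of $\ell_0$. The minimax regret and the horizon-free minimax rate are
$$V_T(d,\rho)=\inf_{\text{strategy}}\ \sup_{x_1,\dots,x_T}R_T,\qquad W(d,\rho)=\inf_{\text{strategy}}\ \limsup_{T\to\infty}\ \sup_{x_1,\dots,x_T}\frac{R_T}{T}.$$

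The best fixed Gaussian has mean $\bar\mu=\sum_tx_t/(T+1)$ and covariance $D_T/(T+1)$, where
$$D_T=\rho I+\sum_{t=1}^Tx_tx_t^\top-(T+1)\bar\mu\bar\mu^\top,\qquad \rho I\preceq D_T\preceq(\rho+T)I .$$
Its total loss is $\frac{T+1}2\,(d+\ln|D_T/(T+1)|)$ (Dasgupta and Hsu, 2007). Define the learner's normalized loss
$$\Gamma_T=\frac1T\Big(2\sum_{t=1}^T\ell_t(\mu_t,\Sigma_t)+d\ln T!\Big).$$
Substitution gives
$$2R_T=T(\Gamma_T-\ln|D_T|)-\ln|D_T/\rho|+d\,[(T+1)\ln(T+1)-T-\ln T!].$$
Comparison with an integral gives $T\ln(T+1)\le T+\ln T!\le(T+1)\ln(T+1)$. Hence
$$-d\ln(1+T/\rho)\ \le\ 2R_T-T(\Gamma_T-\ln|D_T|)\ \le\ d\ln(T+1).\tag{1}$$

### 2.2 Regret of Potential-Based Strategies

Fix $a,b>0$ and let $n=d+1$. Index coordinates of $\mathbb R^n$ from zero, and put
$$z_t=(a,\ bx_t),\qquad S_t=\sum_{i\le t}z_iz_i^\top,\qquad H=\mathrm{diag}(a^2,\ b^2\rho I).$$
For an $n\times n$ matrix $P\succ0$, completing the square in $z=(a,bx)$ gives
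$$z^\top Pz=\alpha+(x-\mu)^\top\Sigma^{-1}(x-\mu),\qquad a^2b^{2d}|P|=\alpha/|\Sigma|,$$
with $\alpha>0$. To *play $P$* is to select this $(\mu,\Sigma)$. Since $\alpha-\ln\alpha\ge1$,
$$2\ell_t(\mu,\Sigma)\le z_t^\top Pz_t-\ln|P|-1-\ln(a^2b^{2d}),\tag{2}$$
with equality when $\alpha=1$.

**Lemma 1.** *Suppose the learner plays $P_t=tA_t$, and that numbers $G_t,\eta_t$ satisfy*
$$t\,z_t^\top A_tz_t-\ln|A_t|\le t(G_t-G_{t-1})+G_{t-1}+\eta_t\qquad(t\ge1).$$
*Then*
$$\sum_{t=1}^T\big(z_t^\top P_tz_t-\ln|P_t|\big)\le TG_T-n\ln T!+\sum_{t=1}^T\eta_t,\tag{3}$$
$$2R_T\le T\big(G_T-\ln|S_T+H|\big)+d\ln(T+1)+\sum_{t=1}^T\eta_t.\tag{4}$$

*Proof.* The right side of the hypothesis is $tG_t-(t-1)G_{t-1}+\eta_t$, so (3) follows by telescoping. By (2), (3) and $T+\ln T!\ge T\ln(T+1)$,
$$T\Gamma_T\le T\big(G_T-\ln(a^2b^{2d}(T+1))\big)+\sum_t\eta_t .$$
A Schur complement gives $|S_T+H|=a^2b^{2d}(T+1)|D_T|$. Now apply (1). □

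### 2.3 Follow-the-Inflated-Leader

For the rest of this section $d=1$. Let $\varphi(\gamma)=\gamma+e^{-\gamma}$. This function decreases on $(-\infty,0]$, increases on $[0,\infty)$, and has minimum $1$. We write $\varphi^k$ for its $k$th iterate. Put
$$m=\min(\rho,1),\qquad s=\frac{\rho+m^2}{(1+m)^2}=\begin{cases}\rho/(1+\rho)&\rho\le1,\\ (\rho+1)/4&\rho\ge1,\end{cases}$$
$$\gamma_0=\min\{0,\,-\ln\ln(1+1/s)\},\qquad\gamma_{k+1}=\varphi(\gamma_k),\qquad v(s)=\sup_{k\ge0}\big(\gamma_k-\ln(k+s)\big).$$

Let $\bar g:[0,\infty)\to\mathbb R$ be the piecewise linear function with $\bar g(k)=\gamma_k$. Univariate FIL takes $a^2=m/(1+m)$ and $b^2=1/(1+m)$, so that $\|z_t\|\le1$, and plays
$$P_t=t\,e^{-\bar g(S_{t-1})}.$$
Here and below, scalar functions act on the eigenvalues of a matrix. Theorems 1 and 3 will show that FIL is minimax and that
$$W(1,\rho)=v(s)/2 .$$

The first step is to check that $\gamma_0$ is the best starting point for the recursion.

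**Lemma 2.** *The function $v$ is continuous, and $v(s)=-\ln(s\ln(1+1/s))$ for $s\le1/(e-1)$. For every $M<v(s)$ there is a $K\ge1$ such that*
$$\max_{0\le k\le K}\big(\varphi^k(\xi)-\ln(k+s)\big)>M\quad\text{for all }\xi\in\mathbb R .$$

*Proof.* If $s\ge1/(e-1)$, then $\gamma_0=0$, and the term $k=0$ in $v(s)$ is at most the term $k=1$. The last claim follows because $\varphi^k(\xi)\ge\gamma_k$ for all $k\ge1$. On this range $v$ is a supremum of equicontinuous functions, so it is continuous.

If $s\le1/(e-1)$, the terms $k=0$ and $k=1$ both equal $v_0=-\ln(s\ln(1+1/s))$, and $e^{-v_0}\le1/(e-1)<\ln2$. Suppose $k\ge1$ and $\gamma_k\le v_0+\ln(k+s)$. Then
$$\gamma_{k+1}\le v_0+\ln(k+s)+\frac{\ln2}{k+s}\le v_0+\ln(k+1+s).$$
So $v(s)=v_0$. Finally, either $\xi\ge\gamma_0$, or $\xi<\gamma_0\le0$ and $\varphi(\xi)\ge\gamma_1$. Thus $K=1$ suffices. □

### 2.4 Lower Bounds

Nature repeats one point for as long as the learner hedges against an outlier, since hedging is costly. When the learner stops hedging, Nature sends the outlier. Each outlier then applies $\varphi$ to the normalized loss.

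**Theorem 1.** *For every $\rho>0$, $W(1,\rho)\ge v(s)/2$.*

*Proof.* Suppose some strategy has $\limsup_T\sup 2R_T/T<M<v(s)$. Choose $\varepsilon\in(0,1]$ with $M+2\varepsilon<v(s)$, and take $K$ from Lemma 2 for $M+2\varepsilon$.

Nature plays $x_t=m-(1+m)y_t$ with $y_t\in\{0,1\}$. Let $k_t=\sum_{i\le t}y_i$ count the outliers, and let $\Gamma'_t=\Gamma_t-2\ln(1+m)$. Taking $\mu=m$ in $D_t=\min_\mu[\rho+\mu^2+\sum_{i\le t}(x_i-\mu)^2]$ gives $D_t\le(1+m)^2(k_t+s)$. By (1), there is a $t_0$ such that, on every such sequence,
$$\Gamma'_t\le M+\ln(k_t+s)\qquad(t\ge t_0).\tag{5}$$

Consider a trial $t>t_0$ with $k_{t-1}<K$. Write $\gamma=\Gamma'_{t-1}$ and $N=te^{-\gamma}$. By (5), we can enlarge $t_0$ so that $1-2N^{-1/2}\ge e^{-\varepsilon}$ in every such trial. Parametrize the learner's mean as $m-(1+m)\nu$ and its variance as $(1+m)^2/(N\beta)$. Then
$$t(\Gamma'_t-\gamma)=N\beta(y_t-\nu)^2-\ln\beta .$$

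Nature sets $y_t=0$ for $t\le t_0$. After that, it sets $y_t=0$ if $N\beta\nu^2-\ln\beta\ge\varepsilon$, and $y_t=1$ otherwise.

In the first case $\Gamma'_t\ge\gamma+\varepsilon/t$. Since $\sum1/t$ diverges, (5) forces $K$ outliers to occur.

In the second case $\beta>e^{-\varepsilon}$ and $N\nu^2<(1+\ln\beta)/\beta\le1$. Therefore
$$t(\Gamma'_t-\gamma)\ge N\beta(1-N^{-1/2})^2-\beta=N\beta(1-2N^{-1/2})\ge Ne^{-2\varepsilon}.$$
Equivalently, $\Gamma'_t+2\varepsilon\ge\varphi(\gamma+2\varepsilon)$.

Let $\xi$ be the value of $\Gamma'+2\varepsilon$ just before the first outlier. We have seen that $\Gamma'$ increases between outliers. Also $\varphi\ge1$, and $\varphi$ increases on $[0,\infty)$. So just after the $k$th outlier, $\Gamma'+2\varepsilon\ge\varphi^k(\xi)$. By (5), $\varphi^k(\xi)-\ln(k+s)\le M+2\varepsilon$ for $0\le k\le K$. This contradicts the choice of $K$. □

When the learner knows $T$, Nature cannot afford to wait. It sends outliers at a random, unknown frequency instead.

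**Lemma 3.** *Let $\lambda>0$ and $h=\frac12Te^{-2\lambda-2}\ge3$. Draw $\theta\sim\mathrm{Beta}(3,2h-2)$, and then independent $y_t\sim\mathrm{Bernoulli}(\theta)$. Let $q_t=\mathbb E[\theta\mid y_1,\dots,y_{t-1}]$. Then*
$$\sum_{t=1}^T\mathbb E\ln\frac{q_t}{\theta}-\lambda\,\mathbb E\frac1\theta\ \ge\ \frac h2-2\lambda-2 .$$

*Proof.* We have $\mathbb E\theta^{-1}=h$ and $\mathbb E\theta^{-2}=h(2h-1)$. Before trial $t$ the posterior is $\mathrm{Beta}(j,N-j)$, where $N=2h+t$ and $j\ge3$, and $q_t=j/N$. The digamma function satisfies $\ln x-1/x\le\psi(x)\le\ln x-1/(2x)$. So the posterior mean of $\ln(q_t/\theta)$ is
$$\ln\frac jN-\psi(j)+\psi(N)\ \ge\ \frac1{2j}-\frac1N\ \ge\ \frac1{2(j-1)}-\frac1{2(j-1)(j-2)}-\frac1{N-1}.$$
Averaging the posterior means of $\theta^{-1}$ and $\theta^{-2}$ gives
$$\mathbb E\frac1{j-1}=\frac h{N-1},\qquad\mathbb E\frac1{(j-1)(j-2)}=\frac{h(2h-1)}{(N-1)(N-2)} .$$
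Summing over $t$ yields $\sum_t\mathbb E\ln(q_t/\theta)\ge(\frac h2-1)\ln\frac T{2h}-\frac h2$. Substitute $\ln\frac{T}{2h}=2\lambda+2$. □

**Theorem 2.** *If $\rho\ge1$ and $T\ge75e^{\rho/2}$, then $V_T(1,\rho)\ge Te^{-\rho/2}/100-2\rho$.*

*Proof.* Apply Lemma 3 with $\lambda=s=(\rho+1)/4$, and let $x_t=1-2y_t$. Given the past, $x_t$ has variance $4q_t(1-q_t)$. So every Gaussian has conditional expected doubled loss at least $1+\ln(4q_t(1-q_t))$.

Compare with the Gaussian of mean $1-2\theta$ and variance $4\theta(1-\theta)$. Its expected doubled loss is $1+\mathbb E\ln(4\theta(1-\theta))$ in each trial $t\ge1$. In trial zero it is at most $s\,\mathbb E[\theta^{-1}+(1-\theta)^{-1}]$, and the learner's loss there is positive.

Now $\mathbb E(1-\theta)^{-1}=2h/(2h-3)\le2$, and $\mathbb E\ln(1-q_t)\ge\mathbb E\ln(1-\theta)$ by Jensen's inequality. Thus $2\,\mathbb ER_T\ge h/2-4s-2$, where $h=\frac12e^{-5/2}Te^{-\rho/2}$. This implies the claim. □

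### 2.5 Upper Bound

**Theorem 3.** *For every $\rho>0$ and every sequence, univariate FIL has*
$$R_T\le\tfrac12v(s)\,T+O(\ln(T+1)),$$
*where the implied constant depends only on $\rho$.*

*Proof.* The slopes $e^{-\gamma_k}$ of $\bar g$ decrease, so $\bar g$ is concave. For $\kappa=k+f$ with $f\in[0,1]$, and for $\delta\in[0,1]$, it follows that
$$\bar g(\kappa+\delta)-\bar g(\kappa)\ge\delta\big[(1-f)e^{-\gamma_k}+fe^{-\gamma_{k+1}}\big]\ge\delta e^{-\bar g(\kappa)}.\tag{6}$$
Let $w=e^{\bar g}$. We have $w(k+1)=w(k)e^{1/w(k)}\ge w(k)+1$, and $w(k+1)\le w(k)+1+1/w(k)$ for $k\ge1$. Hence
$$\lfloor\kappa\rfloor+w(0)\le w(\kappa)\le\kappa+O(\ln(\kappa+2)).$$
Also $w$ is Lipschitz with constant $L=e^{1/w(0)}$.

We apply Lemma 1 with $G_t=\mathrm{Tr}\,\bar g(S_t)$ and $A_t=w(S_{t-1})^{-1}$, so that $-\ln|A_t|=G_{t-1}$. Let $\kappa\le\Lambda$ be the eigenvalues of $S_{t-1}$, and let $y,y'$ be the squared coordinates of $z_t$ in the corresponding eigenbasis. Write the eigenvalues of $S_t$ as $\kappa+\delta\le\Lambda+\delta'$, where $\delta,\delta'\ge0$. Comparing traces and determinants,
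$$\delta+\delta'=y+y'\le1,\qquad(y-\delta)(\Lambda-\kappa)=\delta\delta' .$$
Moreover,
$$z_t^\top A_tz_t=\frac\delta{w(\kappa)}+\frac{\delta'}{w(\Lambda)}+(y-\delta)\,\frac{w(\Lambda)-w(\kappa)}{w(\kappa)w(\Lambda)} .$$
By (6), the first two terms sum to at most $G_t-G_{t-1}$. The third is at most
$$\frac{L\delta}{w(\kappa)w(\Lambda)}\le\frac{L(G_t-G_{t-1})}{w(\Lambda)}.$$
Since $\Lambda\ge a^2(t-1)$, we have $t/w(\Lambda)=O(1)$. So Lemma 1 applies with $\sum_t\eta_t=O(G_T-G_0)=O(\ln(T+1))$.

Now let $\kappa\le\Lambda$ be the eigenvalues of $S=S_T$. We claim that $|S+H|\ge(\kappa+s)\Lambda$. If $\rho\le1$, this holds because $H=sI$. If $\rho\ge1$, then $S_{00}\ge S_{11}$ gives
$$|S+H|\ge|S|+\tfrac\rho2S_{00}+\tfrac12S_{11}\ge|S|+s\,\mathrm{Tr}\,S\ge(\kappa+s)\Lambda .$$
Therefore
$$G_T-\ln|S+H|\le[\bar g(\kappa)-\ln(\kappa+s)]+[\bar g(\Lambda)-\ln\Lambda].$$
The first bracket is convex in $\kappa$ between consecutive integers, so it is at most $v(s)$. The second is $O(\ln(T+1)/T)$ because $a^2T\le\Lambda\le T$. The theorem follows from (4). □

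## 3 Minimax Multivariate Gaussian Density Estimation

### 3.1 Multivariate Inflation

When $d=1$, only one eigenvalue of $S_t$ can stay small. In higher dimensions several can, and $z_tz_t^\top$ need not commute with $S_{t-1}$. To handle this we interpolate the recursion by a mixture of exponentials. The following lemma is proved in the appendix.

**Lemma 4.** *There are an increasing function $g:[0,\infty)\to[0,\infty)$, a probability measure $\pi$ on $(0,\infty)$, and a constant $c_*<4/3$ such that:*

1. *$g(0)=0$ and $g(\kappa+1)=\varphi(g(\kappa))$;*
2. *$e^{g(\kappa)}-g(\kappa)/2\le\kappa+c_*$, and the difference between the two sides tends to $0$ as $\kappa\to\infty$;*
3. *$\displaystyle e^{-g(\kappa)}=\int e^{-u\kappa}\,\pi(du)$ and $\displaystyle g(\kappa)=\int\frac{1-e^{-u\kappa}}{1-e^{-u}}\,\pi(du)$.*

Numerically, $c_*\approx1.2902$. Multivariate FIL takes $z_t=(1,x_t)/\sqrt2$ and plays
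$$P_t=t\,e^{-g(S_{t-1})}.$$
This rule uses neither $T$ nor $\rho$. Each trial needs one eigendecomposition and $d+1$ evaluations of $g$.

Let $\bar v(s)=\sup_{\kappa\ge0}(g(\kappa)-\ln(\kappa+s))$. With $w=e^{g(\kappa)}$, part 2 gives
$$\frac{\kappa+s}w\ \ge\ 1-\frac{\frac12\ln w+c_*-s}{w}\ \ge\ 1-\tfrac12e^{2c_*-1-2s}.$$
So for $s\ge\frac12$, using $c_*<4/3$ and convexity,
$$\bar v(s)\le-\ln\big(1-\tfrac12e^{2c_*-1-2s}\big)\le10e^{-2s}.$$
For large $s$ we have $\gamma_k=g(k)$, so $v(s)\le\bar v(s)$. At $k=\lceil e^{2s+1-2c_*}\rceil$, part 2 gives $e^{g(k)}=k+s+\frac12+o(1)$. Hence
$$v(s)\sim\bar v(s)\sim\tfrac12e^{2c_*-1-2s}\qquad(s\to\infty).\tag{7}$$

### 3.2 Multivariate Regret Bounds

From now on $\rho\ge1$ and $s=(\rho+1)/4$. The letters $c,C$ denote positive absolute constants.

**Theorem 4.** *For every $d$:*

1. *$W(d,\rho)\ge v(s)/2$;*
2. *$V_T(d,\rho)\ge c\,Te^{-\rho/2}$ if $T\ge Cd^2\rho^2e^{\rho/2}$;*
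3. *$V_T(d,\rho)\ge c\,dTe^{-2\rho}$ if $T\ge Cd\rho e^{2\rho}$.*

**Theorem 5.** *For every sequence, every $T\ge1$, and every $(\mu,\Sigma)$, FIL satisfies*
$$\sum_{t=1}^T\big(\ell_t(\mu_t,\Sigma_t)-\ell_t(\mu,\Sigma)\big)\le\tfrac12\big(1+\mu^\top\Sigma^{-1}\mu+\mathrm{Tr}\,\Sigma^{-1}\big)(\ln T+4).$$

**Theorem 6.** *For every sequence and every $T\ge1$, FIL has*
$$R_T\le\frac T2\big(\bar v(s)+d\,\bar v(\rho/2)\big)+\frac{\rho+d\ln(T+1)}2 .$$
*The first term is at most $5T(e^{-\rho/2}+de^{-\rho})$.*

FIL therefore has the optimal order when $d\le e^{\rho/2}$. A second strategy covers all $d$, at the price of a very large absolute constant.

**Theorem 7.** *There is a horizon-free strategy such that, for every sequence and every $T\ge1$,*
$$R_T\le CT\big(e^{-\rho/2}+de^{-2\rho}\big)+Cd\ln(T+1).$$

**Corollary 1.**

1. *For all $d$ and all $T\ge Cd^2\rho^2e^{2\rho}$, $V_T(d,\rho)=\Theta\big(T(e^{-\rho/2}+de^{-2\rho})\big)$, with absolute constants.*
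2. *For fixed $d$, $W(d,\rho)\sim\frac14e^{2c_*-3/2}e^{-\rho/2}$ as $\rho\to\infty$, and FIL attains this.*
3. *For fixed $d$ and $\beta$, $V_T(d,\beta\ln T)$ is $\Theta(T^{1-\beta/2})$ if $0<\beta<2$, and at most $O(\ln T)$ if $\beta\ge2$.*
4. *Fix $d$ and $0<\alpha<1$. Even with $T$ known, no strategy has regret over trials $1,\dots,T$ at most $\alpha\,\mathrm{Tr}\,\Sigma^{-1}\ln T+T^{o(1)}$ uniformly over all sequences and all $(\mu,\Sigma)$ with $\|\mu\|\le1$.*

*Proof.* Part 1 combines Theorems 4 and 7, since $\ln(T+1)=O(Te^{-2\rho})$ in the stated range. Parts 2 and 3 follow from Theorems 4 and 6, together with (7).

For part 4, run such a strategy in the game with $\rho=2\alpha\ln T$. The best fixed covariance satisfies $\Sigma\succeq\rho I/(T+1)$. So in trial zero it loses at least $\alpha\,\mathrm{Tr}\,\Sigma^{-1}\ln T-O(\ln T)$ more than the learner. This gives $R_T\le T^{o(1)}$, contrary to part 3. □

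FTL has no guarantee like Theorem 5. Its regret never decreases, and it is $\Omega(T)$ after $T$ zeros followed by a one (Dasgupta and Hsu, 2007, Theorem 1). Append $T$ alternating signs to that sequence. The best variance is now about $1/2$, so FIL has regret $O(\ln T)$, while FTL still has regret $\Omega(T)$.

### 3.3 Proofs

**Lower Bounds.** Nature can neutralize extra coordinates by filling them with small noise.

**Lemma 5.** *Let $0<\varepsilon^2<1/d$ and $\rho'=\rho/(1-(d-1)\varepsilon^2)$. Every strategy for the game $(d,\rho)$ induces one for the game $(1,\rho')$ whose worst-case regret, at every $T$, is larger by at most $(d-1)\rho/(2\varepsilon^2)$.*

*Proof.* Consider the univariate game with hallucinated variance $\rho$ and squared radius $1-(d-1)\varepsilon^2$. In it, predict with the first marginal of the $d$-dimensional strategy.

Once the first coordinate is revealed, consider that strategy's conditional Gaussian for the other coordinates. Its doubled loss, averaged over $\{\pm\varepsilon\}^{d-1}$, is at least $(d-1)(1+\ln\varepsilon^2)$. Complete the instance with a sign pattern that attains at least the average.

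Extend the best univariate Gaussian by an independent $N(0,\varepsilon^2I)$. This adds exactly $(d-1)(1+\ln\varepsilon^2)$ to its doubled loss in each trial $t\ge1$. In trial zero it adds $(d-1)(\rho/\varepsilon^2+\ln\varepsilon^2)$, while the extra coordinates cost the learner $(d-1)(1+\ln\rho)$. Since $\varepsilon^2\le\rho$, the claim follows. □

*Proof of Theorem 4.* For part 1, combine Lemma 5 with Theorem 1, let $\varepsilon\to0$, and use the continuity of $v$.

For part 2, take $\varepsilon^2=1/(d(\rho+1))$, so that $\rho\le\rho'\le\rho+1$. Theorem 2 gives
$$V_T(d,\rho)\ge Te^{-(\rho+1)/2}/100-2(\rho+1)-d^2\rho(\rho+1)/2 .$$

For part 3, let $h=\frac12Te^{-2\rho-2}$ and draw $(\theta_1,\dots,\theta_{d+1})$ from $\mathrm{Dirichlet}(3,\dots,3,\,2h+1-3d)$. Given $\theta$, the $x_t$ are independent. Each equals $e_i$ or $-e_i$ with probability $\theta_i/2$ apiece for $i\le d$, and equals $0$ otherwise.

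Each $\theta_i$ with $i\le d$, together with its posterior mean $q_{t,i}$, is distributed as in Lemma 3 with $\lambda=\rho$. Given the past, $x_t$ has covariance $\mathrm{diag}(q_{t,i})$. So the learner's conditional expected doubled loss is at least $\sum_i(1+\ln q_{t,i})$.

Given $\theta$, the Gaussian $N(0,\mathrm{diag}(\theta_1,\dots,\theta_d))$ has expected doubled loss $\sum_i(1+\ln\theta_i)$ in each trial $t\ge1$, and at most $\rho\sum_i1/\theta_i$ in trial zero. Hence $2\,\mathbb ER_T\ge d(h/2-2\rho-2)\ge dh/4$. □

**Upper Bounds.** The integral representation extends (6) to matrices with no error term.

**Lemma 6.** *If $S\succeq0$ and $\|z\|\le1$, then $z^\top e^{-g(S)}z\le\mathrm{Tr}\,g(S+zz^\top)-\mathrm{Tr}\,g(S)$.*

*Proof.* For $u>0$, convexity of the exponential gives $e^{-uzz^\top}\preceq I-(1-e^{-u})zz^\top$. The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}(e^Xe^Y)$ for symmetric $X,Y$ (Bhatia, 1997). So
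$$\mathrm{Tr}\,e^{-uS}-\mathrm{Tr}\,e^{-u(S+zz^\top)}\ge(1-e^{-u})\,z^\top e^{-uS}z .$$
Divide by $1-e^{-u}$ and integrate against $\pi$. □

Thus FIL satisfies Lemma 1 with $G_t=\mathrm{Tr}\,g(S_t)$ and $\eta_t=0$. In the next two proofs, $\kappa_1\le\dots\le\kappa_n\le T$ are the eigenvalues of $S_T$. If $P$ has eigenvalues $p_1\ge\dots\ge p_n$, then $\mathrm{Tr}(PS_T)\ge\sum_ip_i\kappa_i$ by the trace rearrangement inequality (Bhatia, 1997).

*Proof of Theorem 5.* Let $P$ represent $(\mu,\Sigma)$ with $\alpha=1$. Then $\mathrm{Tr}\,P=2(1+\mu^\top\Sigma^{-1}\mu+\mathrm{Tr}\,\Sigma^{-1})$. By (2) and (3), twice the regret against $(\mu,\Sigma)$ is at most
$$\sum_i\big[T\ln(p_ie^{g(\kappa_i)})-\ln T!-p_i\kappa_i\big]\le\sum_ip_i\big(e^{g(\kappa_i)}-\kappa_i\big)\le\Big(\frac{g(T)}2+\frac43\Big)\mathrm{Tr}\,P .$$
The first step uses $x^T/T!\le e^x$, and the second uses part 2 of Lemma 4. Finally, $e^{g(1)}=e$ and $e^{g(k+1)}\le e^{g(k)}+2$, so $g(T)\le1+\ln T$. □

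*Proof of Theorem 6.* Let $P=(S_T+H)^{-1}$. Block inversion gives $P=\frac2{T+1}e_0e_0^\top+\tilde P$, where $\tilde P\succeq0$ annihilates the vector $(1,\bar\mu)$. Since $\|\bar\mu\|\le1$, the component of $e_0$ orthogonal to that vector has squared length at most $1/2$. So $P_{00}\le\frac2{T+1}+\frac{p_1}2$.

Put $s_1=s$ and $s_i=\rho/2$ for $i\ge2$. Then
$$\mathrm{Tr}(PH)=\frac\rho2\mathrm{Tr}\,P-\frac{\rho-1}2P_{00}\ \ge\ \sum_ip_is_i-\frac\rho T .$$
Since $\ln x\le x-1$ and $\mathrm{Tr}(P(S_T+H))=n$,
$$\sum_i\ln\big(p_i(\kappa_i+s_i)\big)\le\sum_ip_i(\kappa_i+s_i)-n\le\rho/T .$$
Hence $G_T-\ln|S_T+H|=\sum_i(g(\kappa_i)+\ln p_i)\le\sum_i\bar v(s_i)+\rho/T$. Apply (4). □

For Theorem 7 we use a geometric fact. A point can be a full diameter away from the mean in essentially one direction only. Accordingly, we inflate the two smallest eigenvalues more than the others, using the weights
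$$\omega_1=\omega_2=4,\qquad\omega_i=1\quad(i\ge3).$$

Take $z_t=(1,x_t)$, $u=10^9$, and $Y_t=uI+S_t$. Let $Z_t\succeq uI$ be the Schur complement of the entry $(Y_t)_{00}$. Fix a trial $t$, and abbreviate $Y=Y_{t-1}$ and $Z=Z_{t-1}$. Put
$$N=Y_{00}=u+t-1,\qquad\nu=\frac1N\sum_{i<t}x_i,\qquad B=[-\nu\ \ I].$$
Then $\|\nu\|\le1$, $BYB^\top=Z$, and
$$Z_t=Z+\tfrac N{N+1}(Bz_t)(Bz_t)^\top .$$
Now let $\kappa_1\le\dots\le\kappa_d$ denote the eigenvalues of $Z$.

**Lemma 7.** *There is a matrix $Q\succeq0$, determined by $Y$, such that $(z^\top Y^{-1}z)^2\le z^\top Qz$ for all $z=(1,x)$ with $\|x\|\le1$, and*
$$\mathrm{Tr}(QY)\le\sum_{i=1}^d\frac{\omega_i}{\kappa_i}+\frac4N,\qquad\|Y^{1/2}QY^{1/2}\|\le7\|Z^{-1}\|+\frac4N .$$
*The last bound holds in both the operator norm and the Frobenius norm.*

*Proof.* Let $Y_{xx}$ be the lower right $d\times d$ block of $Y$. Block inversion gives $Y^{-1}=U+qq^\top$, where
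$$U=\mathrm{diag}(0,Y_{xx}^{-1}),\qquad q=(q_0,q_x)=Y^{-1}e_0\big/\sqrt{(Y^{-1})_{00}} .$$
We have $UYU=U$, $q^\top Yq=1$, and $Z^{-1}=Y_{xx}^{-1}+q_xq_x^\top$.

Coordinate zero of $Yq=e_0/q_0$ reads $q_0^2=1/N-q_0\nu^\top q_x$. It follows that $q_0^2\le\|q_x\|^2+2/N$, and so $(q^\top z)^2\le4\|q_x\|^2+4/N$. Since $\|x\|\le1$, we also have $z^\top Uz\le\|U\|_{\rm op}$ and $(z^\top Uz)^2\le z^\top U^2z$. Expanding $(z^\top Uz+(q^\top z)^2)^2$ shows that we may take
$$Q=U^2+\theta qq^\top,\qquad\theta=2\|U\|_{\rm op}+4\|q_x\|^2+4/N .$$
Then
$$\mathrm{Tr}(QY)=\mathrm{Tr}\,U+\theta\le\mathrm{Tr}\,Z^{-1}+3\big(\|U\|_{\rm op}+\|q_x\|^2\big)+4/N .$$
The quantity in parentheses is at most the trace of $Z^{-1}$ compressed to the span of $q_x$ and a top eigenvector of $Y_{xx}^{-1}$. That span has dimension at most two, so this trace is at most $\sum_{i\le\min(2,d)}1/\kappa_i$. This proves the trace bound.

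Finally, $Y^{1/2}U^2Y^{1/2}$ has the same eigenvalues as $UYU=U$. The norm bound follows from $\|U\|\le\|Z^{-1}\|$ and $\theta\le6\|Z^{-1}\|_{\rm op}+4/N$. □

*Proof of Theorem 7.* Let $f(\kappa)=(\frac12\ln\kappa-\kappa^{-1/2})/\kappa$. On $[u,\infty)$, $f$ is decreasing and convex, and
$$0\le-\kappa f'(\kappa)=f(\kappa)-\frac1{2\kappa}-\frac1{2\kappa^{3/2}}\le\frac{\ln\kappa}{2\kappa},\qquad36\ln^2\kappa\le\sqrt\kappa .\tag{8}$$
Define $E(Z)=\sum_i\omega_if(\kappa_i)$ and $G_t=\ln|Y_t|+E(Z_t)$.

*The strategy.* Since $f$ is decreasing, $E(Z)$ is the maximum of $\sum_i\omega_if(\kappa_{\sigma(i)})$ over permutations $\sigma$. It is therefore a symmetric convex function of the eigenvalues. Let $\xi_1,\dots,\xi_d$ be an orthonormal eigenbasis of $Z$, in the order of the $\kappa_i$. By Schur's theorem, the diagonal of $Z_t$ in this basis is a convex combination of permutations of the eigenvalues of $Z_t$. So
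$$E(Z_t)\ge\sum_i\omega_if(\xi_i^\top Z_t\xi_i)\ge E(Z)-z_t^\top B^\top FBz_t,\qquad F=-\sum_i\omega_if'(\kappa_i)\xi_i\xi_i^\top\succeq0 .$$
Also $\ln|Y_t|-\ln|Y|=\ln(1+z_t^\top Y^{-1}z_t)$. Using $\ln(1+x)\ge x-x^2/2$ and Lemma 7, we get
$$G_t-G_{t-1}\ge z_t^\top A_tz_t,\qquad\text{where}\quad A_t=Y^{-1}-\tfrac12Q-B^\top FB .$$
The strategy plays $tA_t$.

*The determinant.* Write $A_t=Y^{-1/2}(I-K)Y^{-1/2}$, so that $K\succeq0$. The nonzero eigenvalues of $Y^{1/2}B^\top FBY^{1/2}$ are those of $FZ$, namely $-\omega_i\kappa_if'(\kappa_i)$. By Lemma 7 and (8), in either norm,
$$\|K\|\le3\|Z^{-1}\ln Z\|+2/N .$$
In particular $\|K\|_{\rm op}\le\frac12$, so $A_t\succ0$. Using (8) again,
$$\mathrm{Tr}\,K^2\le18\sum_i\frac{\ln^2\kappa_i}{\kappa_i^2}+\frac8{N^2}\le\frac12\sum_i\kappa_i^{-3/2}+\frac1N,$$
$$\mathrm{Tr}\,K\le\sum_i\omega_i\Big(\frac1{2\kappa_i}-\kappa_if'(\kappa_i)\Big)+\frac2N\le E(Z)-\frac12\sum_i\kappa_i^{-3/2}+\frac2N .$$
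Since $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$, we obtain $-\ln|A_t|\le G_{t-1}+3/N$. So Lemma 1 applies with $\sum_t\eta_t\le3\ln(T+1)$.

*The regret.* We have $|Y_T|=(T+u)|Z_T|$ and $|S_T+H|=(T+1)|D_T|$. Thus (4) gives
$$2R_T\le T\big(\ln|Z_T|+E(Z_T)-\ln|D_T|\big)+u+(d+3)\ln(T+1).$$
With $X=\sum_tx_t$ and $\lambda=\rho-2u$,
$$D_T-Z_T=(\rho-u)I-\frac{(u-1)XX^\top}{(T+1)(T+u)}\succeq\lambda I .$$
Also $D_T\succeq I$. It therefore suffices to show, for $\kappa\ge u$ and $\omega\in\{1,4\}$, that
$$J:=\ln\kappa+\omega f(\kappa)-\ln\max(\kappa+\lambda,1)\le Ce^{-2\rho/\omega}.$$

If $\lambda\le0$, then $J\le\ln(2u+1)+1$ and $\rho\le2u$, so the bound holds.

If $\lambda>0$, then $\kappa J\le\frac\omega2\ln\kappa-\kappa\ln(1+\lambda/\kappa)$. When $\kappa\le\lambda^2$, the subtracted term is at least $\sqrt\kappa/2$, and $J\le0$ by (8). When $\kappa>\lambda^2$, it is at least $\lambda-\frac12$, and
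$$J\le\sup_{\kappa>0}\frac{\frac\omega2\ln\kappa-\lambda+\frac12}\kappa=\frac\omega2e^{-1-(2\lambda-1)/\omega}\le Ce^{-2\rho/\omega}.$$
At most two eigenvalues have weight $4$, so summing over the eigenvalues of $Z_T$ proves the theorem. □

## 4 Conclusion and Open Questions

The cost of learning a covariance on-line is governed by the recursion $\gamma\mapsto\gamma+e^{-\gamma}$. Nature can force one step of it with each outlier, and FIL concedes no more. The recursion adds $\frac12\ln\kappa$ to a scatter of $\kappa$. This term accounts for the exponential dependence on $\tilde\sigma^2/r^2$, for the threshold at $\tilde\sigma^2=2r^2\ln T$, and for the optimal constant in the regret against a fixed Gaussian.

Two constants remain unknown. One is the exact rate $W(d,\rho)$ for $d\ge2$ at a fixed $\rho$. The other is the leading constant of $V_T$ when the horizon is known. For $\rho\ge1$ we have determined both up to absolute factors. It would also be useful to attain the bound of Theorem 7 with constants as small as those of Theorem 6.

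## Appendix

*Proof of Lemma 4.* We first construct an increasing function $\Phi$ with $\Phi\circ\varphi=\Phi+1$, and then invert it.

Let $\Phi_0(\gamma)=e^\gamma-\gamma/2$. For $\gamma\ge0$, put $a_j=e^{-\varphi^j(\gamma)}$. Then $a_{j+1}=a_je^{-a_j}$ and $a_j\le1/(j+1)$. Define
$$\Phi(\gamma)=\lim_{k\to\infty}\big(\Phi_0(\varphi^k(\gamma))-k\big)=\Phi_0(\gamma)+\sum_{j\ge0}\frac{e^{a_j}-1-a_j-a_j^2/2}{a_j}.$$
The terms of the series are positive and at most $a_j^2/(6(1-a_j/4))$. So the series converges uniformly, $\Phi$ is continuous, $\Phi\ge\Phi_0$, and $\Phi\circ\varphi=\Phi+1$.

When $a_j\le1/e$, the $j$th term is at most $a_j^2(1-a_j/2)/4\le(a_j-a_{j+1})/4$. Hence
$$0\le\Phi(\gamma)-\Phi_0(\gamma)\le e^{-\gamma}/4\qquad(\gamma\ge1).\tag{9}$$
Set $c_*=\Phi(0)$. Then $c_*=\Phi(1)-1\le e-\frac32+\frac1{4e}<\frac43$.

On $w\ge1$, the map $w\mapsto we^{1/w}$ has derivative at least $1-w^{-2}$, and the map $w\mapsto w-\frac12\ln w$ has derivative at least $\frac12$. So for $\gamma'>\gamma>0$,
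$$\Phi(\gamma')-\Phi(\gamma)\ge\tfrac12(e^{\gamma'}-e^\gamma)\prod_{j\ge0}(1-a_j^2)>0 .$$
Thus $\Phi$ is an increasing homeomorphism from $[0,\infty)$ onto $[c_*,\infty)$. Define
$$g(\kappa)=\Phi^{-1}(c_*+\kappa).$$
Part 1 follows from $\Phi\circ\varphi=\Phi+1$. Part 2 follows from $\Phi\ge\Phi_0$ and (9).

For part 3, recall that the completely monotone functions on $(0,\infty)$ are exactly the Laplace transforms of positive measures on $[0,\infty)$. They are closed under nonnegative combinations, products, and finite pointwise limits (Schilling et al., 2012, Chapter 1).

By Lagrange inversion, the inverse of $a\mapsto ae^{-a}$ on $[0,1]$ is
$$\tau(x)=\sum_{j\ge1}\frac{j^{j-1}}{j!}x^j,\qquad0\le x\le1/e .$$
Let $w_k=e^{g(k)}$. The function $\tau$ maps $[0,1/w_{k+1}]$ onto $[0,1/w_k]$. So the $k$-fold iterate
$$b_k(\kappa)=\tau^k\big(1/(w_k+\kappa)\big)$$
is well defined. It is completely monotone because $\tau$ has nonnegative coefficients.

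By construction, $\varphi^k(-\ln b_k(\kappa))=\ln(w_k+\kappa)$. With (9), this gives
$$\Phi(-\ln b_k(\kappa))-c_*=\Phi(\ln(w_k+\kappa))-\Phi(\ln w_k)\longrightarrow\kappa\qquad(k\to\infty).$$
Hence $b_k\to e^{-g}$ pointwise, and $e^{-g}$ is the Laplace transform of a positive measure $\pi$. Since $g$ is continuous, $g(0)=0$ and $g(\kappa)\to\infty$, this is a probability measure on $(0,\infty)$.

Finally, part 1 gives
$$g(\kappa)=\sum_{j<k}\big(e^{-g(j)}-e^{-g(j+\kappa)}\big)+g(k+\kappa)-g(k).$$
The last difference lies between $0$ and $\lceil\kappa\rceil e^{-g(k)}$, so it tends to $0$. Letting $k\to\infty$ and summing the geometric series under the integral gives the formula for $g$. □
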